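# RANKING TOKEN COST FROM EARLY SPECTRA: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of *Understanding Optimization from Activation and Gradient Spectra* (Anonymous, 2026). The theorem compares kernel learners that distribute a fixed total learning rate over Fourier modes according to different power laws. It states that the early tail exponent of the activation spectrum ranks the learners by their time to reach a small loss, while the early loss ranks them in reverse. We show that all four parts of the theorem can be read from the ratio of two rate profiles. The argument needs no ordering lemma for distribution functions and no analysis of local spectral slopes. It keeps the original hypotheses and conclusions, and includes the solution of the model.

## 1 INTRODUCTION

A training run that leads in loss early on need not be the first to reach its target. Anonymous (2026) report that the tail exponent of the activation covariance predicts the token cost of a language model much better than the early loss does. They explain this with a solvable kernel model, in which the two predictors have Spearman correlations of exactly $+1$ and $-1$ with the time to target. This is their Theorem 4, stated informally as their Theorem 2.

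Their proof, the only earlier one we know of, has three preparatory stages. It solves the flow with two Fourier expansions (Lemma 5 and Proposition 1). It bounds the fitted exponent by extending the spectrum to real ranks and averaging local slopes (Proposition 6). It then orders the distribution functions of the rate profiles and sums by parts (Lemma 7).

We reduce the first stage to one diagonalization and remove the other two. The ratio of two rate profiles is a power of the frequency, and equal budgets force it to cross one. The crossing orders both the early losses and the late ones. The square of the same ratio is the early-time limit of the ratio of the two spectra, which orders the tail exponents.

**Related work.** The model, its exact spectrum and the theorem are taken from Anonymous (2026). So are the use of the rate ratio in part (i), the initial derivative in part (ii), and the two exponential bounds in part (iii). They also give the early-time form of the eigenvalues; our observation is that on a finite window this limit already proves part (iv). Liu et al. (2026) study a closely related model, comparing runs matched at an anchor rank instead of by budget. Lyu et al. (2026) explain crossing loss curves through the extreme eigenvalues of the neural tangent kernel. Our tools are classical, and we prove what we use. The diagonalization of circulant matrices is reviewed by Gray (2006). Subtracting a constant at a sign change is a standard device for monotone likelihood ratios (see Lehmann, 1955; Karlin & Rubin, 1956).

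## 2 FRAMEWORK

**Task.** Let $c=2m+1\ge 3$, and fix a context length $L$, a step $d\in\mathbb Z_c$ and a mean-zero profile $s:\mathbb Z_c\to\mathbb R$. A uniformly drawn starting token $a\in\mathbb Z_c$ has the target $Y(a)\in\mathbb R^c$ with entries $Y(a)_t=s(t-a-Ld)$. We use the Fourier transform and target energies

$$
\hat h(r)=\frac1c\sum_{\delta\in\mathbb Z_c}h(\delta)e^{-2\pi i r\delta/c},
\qquad
w_k=c\,|\hat s(k)|^2\quad(1\le k\le m).
$$

The energy $w_k$ is written $|\beta_k|^2$ in the original paper.

**Learner.** A regime $b$ with budget $\Gamma>0$ and exponent $q_b\ge0$ has rates and kernel

$$
\rho_k(b)=\frac{\Gamma k^{-q_b}}{\sum_{l=1}^m l^{-q_b}},
\qquad
\kappa_b(\delta)=2\sum_{k=1}^m\rho_k(b)\cos(2\pi k\delta/c).
\tag{1}
$$

Its scores $f_n:\mathbb Z_c\to\mathbb R^c$ evolve in continuous time $n\ge 0$ by

$$
\frac{d}{dn}f_n=-K_b(f_n-Y),\qquad f_0=0,\qquad
(K_bf)(a)=\frac1c\sum_{a'\in\mathbb Z_c}\kappa_b(a-a')f(a').
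\tag{2}
$$

**Diagnostics.** The loss, time to target and activation covariance are

$$
\mathcal L_b(n)=\tfrac12\mathbb E_a\|f_n(a)-Y(a)\|^2,\qquad
T_\varepsilon(b)=\inf\{n\ge0:\mathcal L_b(n)\le\varepsilon\},\qquad
\Sigma_b(n)=\mathbb E_a\big[f_n(a)f_n(a)^\top\big].
$$

Apart from one zero, the eigenvalues of $\Sigma_b(n)$ come in equal pairs, as shown below. Following the original convention, we list each pair once, as $\Lambda_1(b,n)\ge\dots\ge\Lambda_m(b,n)$. A *window* is any set $I\subset\{1,\dots,m\}$ with at least two elements. The tail exponent $\widehat\alpha_I(b,n)$ is minus the least-squares slope of the points $(\log k,\log\Lambda_k(b,n))$, $k\in I$.

## 3 EARLY TAILS AND EARLY LOSSES GIVE OPPOSITE RANKINGS

We restate the exact solution and the main theorem. Both are proved in Section 4.

**Proposition 1** (Exact solution; Anonymous, 2026, Proposition 1). *If $w_1\ge\dots\ge w_m>0$, then for all $n\ge0$,*

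$$
\Lambda_k(b,n)=w_k\big(1-e^{-\rho_k(b)n}\big)^2,
\qquad
\mathcal L_b(n)=\sum_{k=1}^m w_ke^{-2\rho_k(b)n}.
\tag{3}
$$

**Theorem 2** (Opposite rankings; Anonymous, 2026, Theorem 4). *Suppose that $w_1\ge\dots\ge w_m>0$ are not all equal. Consider regimes $b=1,\dots,N$ with a common budget $\Gamma$ and exponents $0\le q_1<\dots<q_N$.*

*(i) Rates. For each $b<b'$, some $k_\times\in(1,m)$ satisfies $\rho_k(b)<\rho_k(b')$ for $k<k_\times$ and $\rho_k(b)>\rho_k(b')$ for $k>k_\times$.*

*(ii) Early loss. For some $\bar n>0$, we have $\mathcal L_1(n)>\dots>\mathcal L_N(n)$ whenever $0<n<\bar n$.*

*(iii) Time to target. For some $\bar\varepsilon>0$, we have $T_\varepsilon(1)<\dots<T_\varepsilon(N)$ whenever $0<\varepsilon<\bar\varepsilon$.*

*(iv) Early tail. Each window $I$ has an $n_I>0$ such that $\widehat\alpha_I(1,n)<\dots<\widehat\alpha_I(N,n)$ whenever $0<n<n_I$.*

*Thus, for $0<n<\min(\bar n,n_I)$ and $0<\varepsilon<\bar\varepsilon$, the time to target has Spearman correlation $+1$ with the tail exponent and $-1$ with the loss.*

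## 4 PROOFS

**Proof of Proposition 1.** We drop the index $b$. View $Y$ and $f_n$ as real $c\times c$ matrices with rows indexed by $a$, and $K$ as the matrix with entries $\kappa(a-a')/c$. Solving the linear equation (2) gives

$$
f_n=(\mathrm{Id}-e^{-nK})Y,\qquad
\Sigma(n)=\frac1c f_n^*f_n,\qquad
\mathcal L(n)=\frac1{2c}\|e^{-nK}Y\|_F^2 .
$$

Both $K$ and $Y$ have $(a,t)$ entries of the form $h(t-a)$. The identity

$$
\sum_{t\in\mathbb Z_c} h(t-a)\,e^{-2\pi i rt/c}=c\,\hat h(r)\,e^{-2\pi i ra/c}
$$

shows that both are diagonal in the orthonormal Fourier basis. At $r=\pm k$, the eigenvalue of $K$ is $\rho_k$, and that of $Y$ has squared modulus $c^2|\hat s(k)|^2=cw_k$, since $s$ is real and the shift by $Ld$ changes only the phase. At $r=0$, the eigenvalue of $Y$ is zero. Substituting gives one zero eigenvalue of $\Sigma(n)$, two copies of each $w_k(1-e^{-\rho_kn})^2$, and the stated loss. These eigenvalues are already in rank order, because $w_k$ and $\rho_k$ are nonincreasing. $\square$

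**Proof of Theorem 2.** It suffices to treat one pair $b<b'$, since we may then take the smallest thresholds over the finitely many pairs. Write $\rho_k=\rho_k(b)$, $\sigma_k=\rho_k(b')$ and $\Delta=q_{b'}-q_b>0$. By (1), there is a constant $k_\times>0$ with

$$
\frac{\rho_k}{\sigma_k}=\Big(\frac{k}{k_\times}\Big)^{\Delta},
\qquad\text{and}\qquad
\sum_{k=1}^m(\sigma_k-\rho_k)=0.
\tag{4}
$$

*Part (i): rates.* The energies are not all equal, so $m\ge2$ and the ratio in (4) is not constant. The differences $\sigma_k-\rho_k$ are therefore not all zero. As they sum to zero, they take both signs. Each has the sign of $k_\times-k$, so $1<k_\times<m$.

*Part (ii): early loss.* The two losses agree at $n=0$. With $j=\lfloor k_\times\rfloor$, equations (3) and (4) give

$$
\tfrac12(\mathcal L_b-\mathcal L_{b'})'(0)
=\sum_k w_k(\sigma_k-\rho_k)
=\sum_k (w_k-w_j)(\sigma_k-\rho_k).
\tag{5}
$$

In the last sum, both factors are nonnegative for $k\le j$ and both are nonpositive for $k>j$. Since $w_1>w_m$ and $1<k_\times<m$, the first or the last term is positive. Hence $\mathcal L_b(n)>\mathcal L_{b'}(n)$ for all small $n>0$.

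*Part (iii): time to target.* Put $S=\sum_kw_k$. By (3), $\mathcal L_b(n)\le Se^{-2\rho_mn}$ and $\mathcal L_{b'}(n)\ge w_me^{-2\sigma_mn}$. For all small $\varepsilon>0$, it follows that

$$
T_\varepsilon(b)\le\frac{\log(S/\varepsilon)}{2\rho_m}<\frac{\log(w_m/\varepsilon)}{2\sigma_m}\le T_\varepsilon(b').
$$

The middle inequality holds because the ratio of its two sides tends to $\sigma_m/\rho_m<1$.

*Part (iv): early tail.* By (3) and (4), as $n\downarrow0$,

$$
\log\Lambda_k(b,n)-\log\Lambda_k(b',n)
=2\log\frac{1-e^{-\rho_kn}}{1-e^{-\sigma_kn}}
\;\longrightarrow\;
2\log\frac{\rho_k}{\sigma_k}=2\Delta(\log k-\log k_\times).
$$

The limit is a line in $\log k$ with slope $2\Delta$. On the finite window $I$, the least-squares slope is a fixed linear combination of the ordinates. Therefore $\widehat\alpha_I(b',n)-\widehat\alpha_I(b,n)\to2\Delta>0$, and this difference is positive for all small $n>0$.

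*The correlations.* In the stated range, the time to target and the tail exponent strictly increase with $b$, while the loss strictly decreases. The Spearman correlations are thus $+1$ and $-1$. $\square$

## 5 CONCLUSION

The ranking theorem follows from the exact solution (3) and the two identities in (4). Table 1 lists the steps that this argument removes.

**Table 1: The two proofs compared.** Numbers in the middle column refer to Anonymous (2026).

| Step | Original proof | This proof |
|---|---|---|
| Exact solution | Two Fourier expansions and a vector equation for each frequency (Lemma 5) | One diagonalization |
| Rates cross | Monotonicity in $q$ of the two endpoint masses (Lemma 7(iii)) | Differences with zero sum take both signs |
| Early loss | Reweighting, conditional expectations, ordered distribution functions and summation by parts (Lemma 7(i), (ii)) | One sum of nonnegative terms |
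| Time to target | Two exponential bounds, eventual ordering of losses, then conversion to times | The same bounds, solved for time |
| Early tail | Real-valued ranks, local slopes, monotonicity of $\xi/(e^\xi-1)$, a secant formula for least squares and the mean value theorem (Proposition 6(ii)) | One limit |

Like the theorem, our proof concerns the kernel model and sufficiently early checkpoints. It does not recover the finite-time error bounds in Proposition 6 of the original paper, which the theorem does not assert. Appendix A, which is not needed for Theorem 2, shows that the same crossing also identifies the best thresholds in parts (ii) and (iii), and that power laws are not essential.

## APPENDIX

## A THE LOSS CURVES CROSS EXACTLY ONCE

Theorem 2 compares the losses at the two ends of training. Here we compare them at every time, keeping the notation of Section 4. The method is to multiply by an exponential located at the sign change. It goes back to Laguerre's (1883) proof of the rule of signs; see Boland et al. (1989) for related crossing results on mixtures.

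**Proposition 3** (Unique crossing). *Under the hypotheses of Theorem 2, each pair $b<b'$ has a time $n_\times>0$ such that $\mathcal L_b>\mathcal L_{b'}$ on $(0,n_\times)$ and $\mathcal L_b<\mathcal L_{b'}$ on $(n_\times,\infty)$. For $\varepsilon>0$, we have $T_\varepsilon(b)<T_\varepsilon(b')$ if and only if $\varepsilon<\mathcal L_b(n_\times)$.*

The largest valid $\bar n$ and $\bar\varepsilon$ are therefore the minima of $n_\times$ and of $\mathcal L_b(n_\times)$ over all pairs.

*Proof.* By (3),

$$
\mathcal L_b(n)-\mathcal L_{b'}(n)=2n\,e^{-2\rho_jn}\,G(n),
\qquad
G(n)=\sum_{k=1}^m w_k\int_{\rho_k}^{\sigma_k}e^{2(\rho_j-x)n}\,dx .
$$

For $k\le j$ we have $\rho_j\le\rho_k\le\sigma_k$, so the $k$th term is nonincreasing in $n$. For $k>j$ we have $\sigma_k<\rho_k\le\rho_j$. The limits of integration are then reversed and the integrand grows exponentially inside the interval, so the term decreases strictly to $-\infty$. Since $j<m$, the function $G$ decreases strictly to $-\infty$. Its initial value is the positive sum (5), so it has exactly one zero $n_\times>0$.

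Both losses decrease continuously and strictly from $S$ to zero. For $0<\varepsilon<S$, regime $b$ thus reaches $\varepsilon$ first exactly when $\mathcal L_b<\mathcal L_{b'}$ at time $T_\varepsilon(b')$. This means $T_\varepsilon(b')>n_\times$, or equivalently $\varepsilon<\mathcal L_{b'}(n_\times)=\mathcal L_b(n_\times)$. For $\varepsilon\ge S$, both times are zero. $\square$

**Remark 4** (Equal energies). If $m\ge2$ and all $w_k$ are equal and positive, then $G$ is still strictly decreasing, and $G(0)=0$ by (4). Hence $\mathcal L_b(n)<\mathcal L_{b'}(n)$ for every $n>0$. This recovers Proposition 8 of Anonymous (2026) without majorization or Karamata's inequality.

**Remark 5** (General profiles). Theorem 2 and Proposition 3 hold for any two positive nonincreasing profiles with equal sums and strictly increasing ratio $\rho_k/\sigma_k$. The ratio again crosses one at some $k_\times\in(1,m)$, which is the only property of it used in the comparisons of losses. In part (iv), the limit becomes the least-squares slope of $y_k=2\log(\rho_k/\sigma_k)$ against $u_k=\log k$. This slope is a positive multiple of $\sum_{k<l}(u_l-u_k)(y_l-y_k)$, summed over $k,l\in I$, and every term of that sum is positive.
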